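# Sharp Lower Bounds on the Probability of Overfitting for Pessimistic Linear Classification of Separable Samples in General Position

Claude

*Autonomous unpublished manuscript*

**Abstract**—A lower bound on the probability of overfitting is obtained for pessimistic empirical risk minimization over linear classifiers in $\mathbb R^n$. It holds for every linearly separable sample of length $L$ in general position and every threshold of at most $L/(n+1)$ test errors. The bound equals the probability of overfitting of a model set, the product of a unimodal chain and $n-1$ monotonic chains. It is attained for $n\le2$, and in any dimension it is attained up to $n-1$ errors in the threshold. For $l$ independent noise-free examples from a distribution that vanishes on hyperplanes, we find the exact infimum, over all such tasks, of the probability that the worst consistent classifier has error at least $\varepsilon$, where $\varepsilon\le1/(n+1)$. The infimum of its expected error is $(1+o(1))(n+\frac12)/l$ as $l/n\to\infty$.

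*Key words:* probability of overfitting, lower bounds, linear classifiers, monotonic chain, unimodal chain, $\varepsilon$-net, Hilbert function.

## 1. INTRODUCTION

The combinatorial theory of overfitting improves on Vapnik–Chervonenkis (VC) bounds by using the splitting and similarity of predictors on a given sample. Vorontsov [1] calculated the probability of overfitting exactly for several model sets, including monotonic and unimodal chains. He left open how such models relate to the sets used in practice, and suggested that dimension should provide the link. Later work treated multidimensional grids [2], upper bounds for conjunction rules [3], and exact calculation for one-dimensional thresholds [4].

In this paper we ask how small the probability of overfitting can be for linear classifiers in $\mathbb R^n$ when splitting and similarity are as favorable as the geometry permits. As in the recurrent method of [1], the set contains a correct predictor and empirical risk minimization (ERM) is pessimistic. A lower bound in this setting limits every upper bound that is valid for all ways of breaking ties.

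The usual lower bounds concern a specially constructed distribution [5, 7] or the uniform one [6]. They do not exclude much smaller overfitting on other tasks. The strongest bound for *all* samples in general position that we can extract from earlier work comes from linear programming. The number of constraints violated by the optimum of a sampled nondegenerate program has a known distribution [8–11]. Applied to a ray from a centerpoint, this shows that, for thresholds of at most $L/(n+1)$ errors, linear classifiers overfit at least as often as the $n$-dimensional monotonic grid. Lower bounds are also known for the number of $k$-sets in the plane [12] and of $(\le k)$-facets in any dimension [13]. They count sets and do not control the probability that a test sample contains one of them.

We show that, in the same range, one monotonic factor of the grid can be replaced by a *unimodal* chain. The resulting bound is the exact minimum on the line and in the plane. In every dimension it becomes the exact infimum when the test sample grows without limit. In that limit, for fixed dimension and threshold, it is asymptotically twice the linear programming bound as $l\to\infty$. The limiting expression is a binomial mixture of Wendel's probabilities [14]. It is an analogue, for $\varepsilon$-nets, of the Wagner–Welzl inequality [15] for the probability that a random convex hull contains a given point.

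The proof bounds the number of successful training samples by a Hilbert function (Section 3), following ideas of Stanley [16] and Kalai [17]. The main step (Section 4) shows that this function must decrease after the threshold at least as fast as it grew before it. For this we use a polynomial form of the cancellation underlying the spline constructions of Neamtu [18] and of Barucq, Calandra, Diaz, and Frambati [19]. Sections 5 and 6 describe the model set and the extremal samples. Section 7 bounds the expected overfitting uniformly in the dimension, and Section 8 treats independent objects.

## 2. THE PROBABILITY OF OVERFITTING FOR LINEAR CLASSIFIERS

Let $\mathbb X=\{x_1,\dots,x_L\}\subset\mathbb R^n$, $n\ge1$, be a general sample with labels $y_i=\pm1$. We identify objects with their indices and put $v_i=y_i(1,x_i)\in\mathbb R^{n+1}$. The sample is called *regular* if it satisfies two conditions:

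- any $n+1$ of the vectors $v_i$ are linearly independent (general position);
- there is a $w^*$ with $\langle w^*,v_i\rangle>0$ for all $i$ (separability).

The predictors are the classifiers $\operatorname{sgn}\langle w,(1,x)\rangle$ that vanish on no object, constants included. Put

$$E_w=\{i:\langle w,v_i\rangle<0\}.$$

For every $w\in\mathbb R^{n+1}$ this is the error set of a predictor, as one sees by adding a small multiple of $w^*$ to $w$.

The training sample $X$ is a uniformly random $l$-element subset of $\mathbb X$, and the other $k=L-l$ objects form the test sample $\bar X$. Throughout, $l\ge n+1$ and $k\ge1$. Pessimistic ERM returns a predictor with the most test errors among those with the fewest training errors. Its overfitting, the test error rate minus the training error rate, is $M(X)/k$, where

$$M(X)=\max\{|E_w|:E_w\cap X=\varnothing\}.$$

For $\varepsilon\in(0,1]$ the *probability of overfitting* is therefore

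$$Q_\varepsilon=\mathrm P[M(X)\ge m],\qquad m=\lceil\varepsilon k\rceil .$$

We write $C_a^b$ for the binomial coefficient, taken to be zero unless $0\le b\le a$.

The family of error sets is unchanged by invertible linear maps and positive rescalings of the $v_i$. Every regular sample can thus be put in *normal form*, where $v_i=(1,x_i)$ and the error sets are the intersections of $\mathbb X$ with open halfspaces. Conversely, an example in normal form gives an example with two classes: take as the first coordinate a functional that is nonzero on all $v_i$ and has both signs.

A vector $c\in\mathbb R^{n+1}$ is called *$m$-central* if $\langle w,c\rangle>0$ for every $w\ne0$ with $|E_w|<m$. The next lemma is a form of the centerpoint theorem.

**Lemma 1.** *A regular sample with $L\ge(n+1)m$ has an $m$-central vector.*

**Proof.** In normal form, consider the interiors of the convex hulls of all $(L-m+1)$-element subsamples. Any $n+1$ of these subsamples share at least $n+1$ objects, so the corresponding interiors intersect. By Helly's theorem all the interiors have a common point $x_0$. If $w\ne0$ and $|E_w|<m$, the affine function $\langle w,(1,x)\rangle$ is nonnegative on one of the hulls, and hence positive at $x_0$. Take $c=(1,x_0)$. ∎

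## 3. POLYNOMIAL METHOD

Let $R=\mathbb R[w_0,\dots,w_n]$, and let $R_d$ be its space of forms of degree $d$, with $R_d=0$ for $d<0$. We regard a vector $u$ as the linear form $u(w)=\langle w,u\rangle$ and write $v^Y=\prod_{i\in Y}v_i$.

Let $I$ be the ideal generated by the products $v^E$ over all error sets $E$ with $|E|\ge m$, and put $h_d=\dim(R_d/I_d)$. Then

$$h_d=C_{n+d}^n\quad\text{for }0\le d<m. \tag{1}$$

**Theorem 1.** *For any regular sample,*

$$1-Q_\varepsilon\le\frac1{C_L^l}\sum_{d\ge0}h_d\,C_{L-n-1-d}^{\,l-n-1}. \tag{2}$$

**Proof.** Append $l-n$ generic coordinates to each $v_i$ to obtain $\tilde v_i\in\mathbb R^{l+1}$. Any $l+1$ of the original vectors have rank $n+1$, so any $l+1$ of the new vectors are independent. Let $\tilde R=R[t_1,\dots,t_{l-n}]$, and let $\tilde I$ be generated by the products $\tilde v^E$ over the same error sets.

For each training sample $X$ choose $z_X\ne0$ orthogonal to all $\tilde v_i$ with $i\in X$. It is orthogonal to no other $\tilde v_i$. The form $\tilde v^{\bar X}$ has degree $k$, is nonzero at $z_X$, and vanishes at $z_{X'}$ for every $X'\ne X$. If $M(X)<m$, then all of $\tilde I$ vanishes at $z_X$. Hence the forms $\tilde v^{\bar X}$ with $M(X)<m$ are independent modulo $\tilde I$, and

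$$(1-Q_\varepsilon)C_L^l\le\dim(\tilde R_k/\tilde I_k).$$

Fix a homogeneous basis of $R/I$. Setting $t=0$ maps $\tilde I$ onto $I$. Thus, modulo $\tilde I$, every form is a combination of basis elements plus $\sum_jt_jf_j$, where the $f_j$ have lower degree. By induction, $\tilde R/\tilde I$ is spanned by products of basis elements with monomials in $t$. There are $C_{L-n-1-d}^{\,l-n-1}$ such monomials of degree $k-d$, which gives (2). ∎

## 4. DUALITY AND THE LOWER BOUND

It remains to bound $h_d$ for $d\ge m$. We embed the dual of $R_d/I_d$ in a space of polynomials so that increasing $d$ lowers the degree.

Choose numbers $b_i$ so that no $n+2$ of the hyperplanes $\{p\in\mathbb R^{n+1}:\langle p,v_i\rangle=b_i\}$ have a common point. For an $(n+1)$-element set $B$, let $p_B$ be the intersection of its hyperplanes. Put

$$F_B=\{i:\langle p_B,v_i\rangle<b_i\},\qquad F'_B=\{i:\langle p_B,v_i\rangle>b_i\},$$

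$$T_B=v^{F_B}(w)\,v^{F'_B}(w'),\qquad K(w,w')=\sum_B|\det v_B|\,T_B,$$

where $v_B$ is the matrix of the vectors $v_i$, $i\in B$. For an $n$-element set $G$, define $z_G$ by $\langle z_G,u\rangle=\det(v_G,u)$. Let $Z$ be the set of all vectors $\pm z_G$.

**Lemma 2.** *For every $u\in\mathbb R^{n+1}$,*

$$\langle w'-w,u\rangle\,K(w,w')=\sum_{z\in Z}\langle z,u\rangle\,v^{E_z}(w)\,v^{E_{-z}}(w'). \tag{3}$$

**Proof.** Fix $G$ and write $z=z_G$. The hyperplanes indexed by $G$ meet in a line with direction $z$. The other hyperplanes cut this line at the distinct points $p_{G\cup\{i\}}$.

To each of the resulting open intervals assign a product over $i\notin G$. Its $i$th factor is $v_i(w)$ if $\langle p,v_i\rangle<b_i$ on the interval, and $v_i(w')$ otherwise. In the direction $z$, the first product is $v^{E_{-z}}(w)v^{E_z}(w')$ and the last is $v^{E_z}(w)v^{E_{-z}}(w')$. The increment at $p_B$, $B=G\cup\{i\}$, is

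$$\operatorname{sgn}\langle z,v_i\rangle\,\langle w'-w,v_i\rangle\,T_B .$$

Add these increments, multiply by $\langle z_G,u\rangle$, and sum over $G$. The end terms give the right-hand side of (3). The coefficient of $T_B$ is $|\det v_B|\langle w'-w,u\rangle$, because Cramer's rule gives

$$\sum_{i\in B}\operatorname{sgn}\langle z_{B\setminus\{i\}},v_i\rangle\,\langle z_{B\setminus\{i\}},u\rangle\,v_i=|\det v_B|\,u.\qquad∎$$

Let $W_d$ be the space of linear functionals on $R$ that vanish on $I$ and on all $R_e$ with $e\ne d$. Then $\dim W_d=h_d$. For $f\in R_e$ and $\Phi\in W_d$, define $f\circ\Phi\in W_{d-e}$ by $(f\circ\Phi)(g)=\Phi(fg)$. Applying $\Phi$ to the first argument of $K$ defines a linear map

$$\varphi:W_d\to R_{L-n-1-d},\qquad \varphi(\Phi)=\sum_{B:\,|F_B|=d}|\det v_B|\,\Phi(v^{F_B})\,v^{F'_B}.$$

**Lemma 3.** *Suppose that a regular sample has an $m$-central vector $c$. Then $\varphi$ is injective on every $W_d$, and*

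$$R_1\,\varphi(W_d)\subseteq\varphi(W_{d-1})\quad\text{for }d\ge m. \tag{4}$$

**Proof.** Apply $\Phi\in W_d$, $d\ge1$, to (3):

$$u\,\varphi(\Phi)-\varphi(u\circ\Phi)=\sum_{z\in Z:\,|E_z|=d}\langle z,u\rangle\,\Phi(v^{E_z})\,v^{E_{-z}}. \tag{5}$$

For $d\ge m$ the right-hand side is zero, since $v^{E_z}\in I$. This proves (4). For every $d$, the right-hand side belongs to the ideal $J$ generated by the products $v^{E_{-z}}$ with $z\in Z$ and $|E_z|<m$.

Suppose that $0\ne\Phi\in W_d$ and $\varphi(\Phi)=0$. Choose a monomial $f$ of degree $d$ with $\Phi(f)\ne0$. Using (5) once for each linear factor of $f$, we obtain $\varphi(f\circ\Phi)\in J$. Since $f\circ\Phi\in W_0$ takes the value $\Phi(f)$ at $1$, this means that

$$\sum_{B:\,F_B=\varnothing}|\det v_B|\,v^{\mathbb X\setminus B}\in J.$$

Divide by $v^{\mathbb X}$. For some polynomials $f_z$ we get

$$\sum_{B:\,F_B=\varnothing}\frac{|\det v_B|}{v^B}=\sum_{z\in Z:\,|E_z|<m}\frac{f_z}{v^{Y_z}},\qquad Y_z=\{i:\langle z,v_i\rangle\le0\}. \tag{6}$$

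We show that (6) is impossible. For $Y\subseteq\mathbb X$, let $\nu_Y$ be the image of the finite measure $\exp(-\sum_{i\in Y}t_i\langle w^*,v_i\rangle)\,dt$ on $\mathbb R_+^Y$ under the map $t\mapsto\sum_{i\in Y}t_iv_i$. Its support is the cone generated by the $v_i$, $i\in Y$. Its Fourier transform is $\xi\mapsto1/v^Y(w^*+\mathrm i\xi)$. Substituting $w=w^*+\mathrm i\xi$ in (6) and inverting the transform gives an equality of distributions

$$\sum_{B:\,F_B=\varnothing}|\det v_B|\,\nu_B=\sum_{z\in Z:\,|E_z|<m}D_z\nu_{Y_z}, \tag{7}$$

where the $D_z$ are differential operators with constant coefficients.

The term $D_z\nu_{Y_z}$ is supported in $\{u:\langle z,u\rangle\le0\}$, whereas $\langle z,c\rangle>0$. Thus $c$ is outside the support of the right-hand side of (7).

On the other hand, $c$ lies in the cone generated by all the $v_i$. Otherwise some $w$ would have $E_w=\varnothing$ and $\langle w,c\rangle<0$. The polyhedron $\{p:\langle p,v_i\rangle\ge b_i\text{ for all }i\}$ contains large multiples of $w^*$ and contains no line, and $\langle p,c\rangle$ is bounded below on it. The minimum is therefore attained at a vertex $p_B$, for which $F_B=\varnothing$. By the optimality condition, $c$ lies in the cone generated by the $v_i$, $i\in B$. The left-hand side of (7) is a sum of positive measures, so its support contains $c$. This is a contradiction. ∎

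We now use Macaulay's theorem [20]: among subspaces $U\subseteq R_a$ of a given dimension, $\dim R_1U$ is smallest for the span of the lexicographically first monomials.

**Lemma 4.** *If $U\subseteq R_a$, $r\ge-1$, and $\dim U>C_{n+r}^n$, then $\dim R_1U>C_{n+r+1}^n$.*

**Proof.** We may assume that $U$ is spanned by the first monomials. Then $a>r$, and $U$ contains $w_0^{a-r}R_r$ and $w_0^{a-r-1}w_1^{r+1}$. Hence $R_1U$ contains $w_0^{a-r}R_{r+1}$ and the additional monomial $w_0^{a-r-1}w_1^{r+2}$. ∎

**Theorem 2.** *Suppose that a regular sample in $\mathbb R^n$ satisfies $L\ge(n+1)m$ or, more generally, has an $m$-central vector, where $m=\lceil\varepsilon k\rceil$. Then pessimistic ERM over linear classifiers satisfies*

$$Q_\varepsilon\ \ge\ q_n(m):=1-\frac1{C_L^l}\sum_{d=0}^{2m-2}C_{n+\min\{d,\,2m-2-d\}}^{\,n}\;C_{L-n-1-d}^{\,l-n-1}. \tag{8}$$

**Proof.** By Lemma 1 there is an $m$-central vector in both cases. We prove by induction that

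$$h_d\le C_{n+2m-2-d}^{\,n},\qquad d=m-1,\dots,2m-1. \tag{9}$$

For $d=m-1$ this follows from (1). Suppose that (9) fails for some $d\ge m$. Lemmas 3 and 4 give

$$h_{d-1}\ge\dim R_1\varphi(W_d)>C_{n+2m-1-d}^{\,n},$$

so it also fails for $d-1$. This proves (9). In particular $h_{2m-1}=0$, and hence all later $h_d$ vanish. Substitute (1) and (9) into (2). ∎

**Remark 1.** The space $I_m$ is spanned by the products corresponding to predictors with exactly $m$ errors. Under the assumptions of Theorem 2, the $m$th layer therefore contains at least $C_{n+m}^n-C_{n+m-2}^n$ different error vectors. For $n=2$ this is the known bound $2m+1$ [12].

**Remark 2.** General position cannot be omitted, since a collinear sample behaves as in dimension one. Nor can pessimism be omitted, since optimistic ERM never overfits on a separable sample.

## 5. A PRODUCT OF CHAINS

Fix $n+1$ disjoint sequences of objects $S_1,\dots,S_{n-1},S_+,S_-$, each of length at least $m$. A predictor of the model set errs on an initial segment of each $S_j$ and on an initial segment of one of $S_+,S_-$. The segments are arbitrary and may be empty. This is the product of $n-1$ monotonic chains and a unimodal chain in the sense of [1]. It can be constructed exactly when $L\ge(n+1)m$.

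**Theorem 3.** *For this model set, pessimistic ERM has $Q_\varepsilon=q_n(m)$.*

**Proof.** Let $d_1,\dots,d_{n-1},d_+,d_-$ be the lengths of the longest initial segments contained in $\bar X$, and put $s=d_1+\dots+d_{n-1}$. There is no overfitting if and only if

$$s+\max\{d_+,d_-\}<m. \tag{10}$$

A tuple that satisfies (10) and has sum $d$ occurs exactly when $n+1$ specified objects are in $X$ and $d$ specified objects are in $\bar X$. These are its generating and destroying objects. Its probability is $C_{L-n-1-d}^{\,l-n-1}/C_L^l$.

For $d<m$, all $C_{n+d}^n$ tuples with sum $d$ satisfy (10). The involution $d_\pm\mapsto m-1-s-d_\pm$ preserves the set of nonnegative tuples satisfying (10) and changes the sum from $d$ to $2m-2-d$. This gives the coefficients in (8). ∎

Theorem 2 thus says that, whenever the model set fits into a regular sample, linear classifiers overfit at least as often as the model does.

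For comparison, let $\gamma_n(m)$ be the probability of overfitting of the product of $n$ monotonic chains, each of length at least $m$. Condition (10) shows that

$$\gamma_n(m)\le q_n(m)\le\min\{2\gamma_n(m),\ \gamma_{n+1}(m)\}.$$

## 6. AN ALTERNATING SAMPLE

Call a set of indices *alternating* if it contains $i_0<i_1<\dots<i_n$ whose parities alternate. Put $N=2m+n-1$ and $[N]=\{1,\dots,N\}$.

**Lemma 5.** *If $N\le L$, then $X\cap[N]$ is alternating with probability $1-q_n(m)$.*

**Proof.** Let $i_0=\min X$, and let $i_j$ be the first element of $X$ after $i_{j-1}$ with the opposite parity. The event in question is that $i_n$ exists and $i_n\le N$.

Write $i_0=d_0+1$ and $i_j=i_{j-1}+2d_j+1$. A tuple $(d_0,\dots,d_n)$ with sum $d$ specifies $n+1$ training objects and $d$ test objects. The conditions $d_0\ge0$ and $i_n\le N$ are together equivalent to

$$d_1+\dots+d_n\le\min\{d,\,2m-2-d\}.$$

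The number of solutions is the coefficient in (8). ∎

**Theorem 4.** *For any $n$ and $L$ there is a regular sample such that*

$$\mathrm P[M(X)\ge m+n-1]\le q_n(m)$$

*for all $l$ and all $m$ with $2m+n-1\le L$. For $n=2$ and any $m$ with $2m+1\le L$, there is also a regular sample with $\mathrm P[M(X)\ge m]\le q_2(m)$.*

**Proof.** We work in normal form and use Gale's directions [21]:

$$x_i=r_i(-1)^i(1,i,\dots,i^{n-1}),\qquad r_i>0.$$

Any $n$ of these vectors are independent, so the hyperplane through any $n$ objects misses the origin. Choose the $r_i$ successively so small that the closed ball of radius $|x_i|$ about the origin meets no hyperplane through $n$ earlier objects. The sample is then regular. Moreover, if the convex hull of a subset of $[N]$ has the origin in its interior, it contains all later objects.

Let $H$ be an open halfspace whose boundary passes through the origin. We claim that $H$ meets every alternating set. Otherwise a nonzero polynomial $f$ of degree less than $n$ satisfies $(-1)^if(i)\le0$ at $n+1$ indices of alternating parity. Its $n$th divided difference at these indices is zero and has no two terms of opposite sign. Hence $f$ has $n+1$ roots, which is impossible.

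Deleting an index shortens the longest subsequence of alternating parity by at most two. Therefore $[N]$ remains alternating after any $m-1$ deletions. It follows that $H$ contains at least $m$ objects of $[N]$. The same holds for the opposite halfspace, so $H$ contains at most $m+n-1$ of them.

Suppose that $X\cap[N]$ is alternating. Its convex hull contains the origin in its interior and contains all later objects. An open halfspace missing $X$ therefore contains only objects of $[N]$ and lies in some $H$ as above. At least one object of $H\cap[N]$ belongs to $X$, so $M(X)\le m+n-2$. Lemma 5 gives the first assertion.

For $n=2$, place the first $N=2m+1$ objects on the unit circle and choose the remaining radii as before. The line through the origin and one of these objects has exactly $m$ of them on each side. Thus any $m$ consecutive objects on the circle form a set $H\cap[N]$, which meets every alternating subset of $[N]$. A halfplane cuts off consecutive objects, so $M(X)<m$ whenever $X\cap[N]$ is alternating. ∎

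Let $L\ge(n+1)m$, and take the minimum over all regular samples. Theorems 2 and 4 give

$$\min Q_\varepsilon=q_n(m)\quad(n\le2),\qquad q_n(m)\le\min Q_\varepsilon\le q_n(m-n+1)\quad(m\ge n).$$

**Remark 3.** When the shift $n-1$ is significant, the configuration of [13] gives the further estimate $\min Q_\varepsilon\le\gamma_{n+1}(m)$. Distribute the objects among the rays from the center of a simplex to its vertices, at least $m$ on each, and perturb them slightly. If every ray contains a training object, the hull of the outermost ones contains all objects nearer to the center on their rays. Hence $M(X)$ is at most the total length of the $n+1$ outer runs of test objects.

## 7. HIGH DIMENSION

The error rate on the scale of interest is $n/l$, so the range $m\le L/(n+1)$ may miss it when $l$ is much smaller than $n^2$. For the expected overfitting this restriction can be removed. We apply the sampling identity of [10] to a linear program that couples several independent training samples.

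**Theorem 5.** *For every $\eta>0$ there is a $\kappa$, independent of $n$, such that every regular sample with $k\ge l\ge\kappa n$ satisfies*

$$\mathsf E\,M(X)/k\ge(1-\eta)\,n/l .$$

**Proof.** Use normal form and write $x=(x',x'')\in\mathbb R^{n-1}\times\mathbb R$. Fix an integer $t\ge2$. The tuples $f=(f_1,\dots,f_t)$ of affine functions on $\mathbb R^{n-1}$ whose sum is a constant $\sigma(f)$ form a space of dimension $\rho=tn-n+1$. We minimize $\sigma(f)$ under subsets of the $tL$ constraints

$$f_j(x_i')\ge x_i''. \tag{11}$$

Large constants satisfy all of them. Call a set of constraints *coercive* if $\sigma(f)>0$ for every $f\ne0$ that satisfies their homogeneous versions $f_j(x_i')\ge0$.

Perturb the objective and the $tL$ right-hand sides slightly and generically. Coercivity is preserved. By general position, so is the family of sets cut off by halfspaces in each of the $t$ copies of the sample. Every coercive set now has a unique optimum with exactly $\rho$ tight constraints, all with positive multipliers. If a tight constraint is deleted and the set remains coercive, the optimum improves, so it violates the deleted constraint.

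Let $S$ contain each constraint independently with probability $p=(1+1/t)l/L$, and let $S_j\subseteq\mathbb X$ be its part in copy $j$. Let $V$ be the number of constraints violated by the optimum of $S$, with $V=0$ if $S$ is not coercive. The violated constraints of copy $j$ form an error set disjoint from $S_j$. Hence $V\le\sum_jM(S_j)$.

Let $\mathcal G$ be the event that $S$ is coercive and remains so after deletion of any one constraint. Exchanging the events $e\notin S$ and $e\in S$ for each constraint $e$ gives

$$\mathsf EV=\frac{1-p}{p}\sum_e\mathrm P\bigl[e\in S,\ S\setminus\{e\}\text{ is coercive, and its optimum violates }e\bigr]\ge\frac{1-p}{p}\,\rho\,\mathrm P(\mathcal G). \tag{12}$$

We next estimate $\mathrm P(\mathcal G)$. Let $f\ne0$ and $\sigma(f)\le0$, with the unperturbed $\sigma$. At most $n$ objects have $f_j(x_i')=0$ for all $j$, and every other object has $f_j(x_i')<0$ for some $j$. Thus one of the error sets $\{i:f_j(x_i')<0\}$ has at least $(L-n)/t\ge L/(2t)$ elements. Consequently $\mathcal G$ holds if every $S_j$ contains two objects of every error set of this size.

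By the Chernoff bound,

$$\tau:=\mathrm P[|S_j|<l]\le\exp\bigl(-l/(2t(t+1))\bigr).$$

Given $|S_j|\ge l$, we can select two disjoint subsets of $S_j$ of size $\lfloor l/2\rfloor$, each uniformly distributed in $\mathbb X$.

The $\varepsilon$-net theorem [22] states that, for VC dimension $D$, a sample of at least $\max\{\frac4\beta\log_2\frac2\delta,\ \frac{8D}\beta\log_2\frac{13}\beta\}$ independent points meets all sets of measure greater than $\beta$ with probability at least $1-\delta$. Sampling without replacement can only increase this probability. Take $D=n+1$ and $\beta=1/(3t)$. For fixed $t$, it follows that $\mathrm P(\mathcal G)\to1$ uniformly as $l/n\to\infty$.

Finally, $M$ does not increase when objects are added, so $\mathsf EM(S_j)\le\mathsf EM(X)+L\tau$. Since $k\ge l$, we have $L\le2k$ and $\frac{1-p}{p}\ge\frac{t-1}{t+1}\cdot\frac kl$. Thus (12) gives

$$\frac{\mathsf EM(X)}k\ge\frac{(t-1)^2}{t(t+1)}\cdot\frac nl\,\mathrm P(\mathcal G)-2\tau .$$

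Choose first $t$ and then $\kappa$ sufficiently large. ∎

## 8. INDEPENDENT OBJECTS

A *regular task* consists of a distribution on $\mathbb R^n$ that gives zero mass to every hyperplane and a linear classifier that supplies the labels. Let $e_l$ be the supremum of the error probabilities of the linear classifiers that are correct on $l$ independent objects. Define

$$\omega_0=1,\qquad\omega_s=2^{1-s}\sum_{i=0}^{n-1}C_{s-1}^i\quad(s\ge1),$$

$$\psi(\varepsilon)=\sum_{s=0}^lC_l^s(2\varepsilon)^s(1-2\varepsilon)^{l-s}\,\omega_s .$$

Wendel's theorem [14] states that $\omega_s$ is the probability that the convex hull of $s$ independent uniform unit vectors in $\mathbb R^n$ does not have the origin in its interior. For $s\ge1$ it is also the probability of fewer than $n$ heads in $s-1$ fair tosses. The mean waiting time for $n$ heads is $2n$, so $\sum_{s\ge0}\omega_s=2n+1$.

**Theorem 6.** *Take infima over all regular tasks in $\mathbb R^n$. Then:*

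(i) *$\inf\mathrm P[e_l\ge\varepsilon]=\psi(\varepsilon)$ for $0<\varepsilon\le1/(n+1)$;*

(ii) *for fixed $n$, $\inf\mathsf Ee_l$ differs from $(n+\frac12)/(l+1)$ by a quantity exponentially small in $l$;*

(iii) *$\inf\mathsf Ee_l=(1+o(1))(n+\frac12)/l$ as $l/n\to\infty$, uniformly in $n$.*

**Proof.** *Lower bounds.* Draw a general sample of $L$ independent objects. It is almost surely regular, and its random $l$-element subsample is an independent sample. By the uniform law of large numbers [23],

$$M(X)/L\le e_l+\zeta_L, \tag{13}$$

where $0\le\zeta_L\le1$ and $\zeta_L\to0$ in probability as $L\to\infty$.

Apply Theorem 2 with $m=\lfloor\varepsilon L\rfloor$, and evaluate $q_n(m)$ by Lemma 5. As $L\to\infty$, the size of $X\cap[2m+n-1]$ becomes binomial with parameters $l$ and $2\varepsilon$. The parities of its elements, in increasing order, become independent fair bits. A set fails to be alternating exactly when it has fewer than $n$ changes of parity. Hence $q_n(m)\to\psi(\varepsilon)$. By (13), $\mathrm P[e_l\ge\varepsilon']\ge\psi(\varepsilon)$ for every $\varepsilon'<\varepsilon$. Letting $\varepsilon'\to\varepsilon$ proves the lower bound in (i).

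The function $\psi$ is nonincreasing on $[0,\frac12]$. Integration therefore gives

$$\mathsf Ee_l\ge\int_0^{1/(n+1)}\psi(\varepsilon)\,d\varepsilon\ge\frac1{2(l+1)}\sum_{s=0}^l\omega_s-\psi\Bigl(\frac1{n+1}\Bigr).$$

For fixed $n$ we have $\omega_s=O((2/3)^s)$, and hence $\psi(\varepsilon)=O((1-2\varepsilon/3)^l)$. This proves the lower bound in (ii).

Theorem 5 and (13) give $\mathsf Ee_l\ge(1-o(1))n/l$ as $l/n\to\infty$. This proves the lower bound in (iii) along sequences with $n\to\infty$. For bounded $n$ it follows from the lower bound in (ii).

*Upper bounds.* We use heavy radial tails, which are known to produce convex hulls with few vertices [24]. Let the labels be constant, and let $x=U^{-1/\alpha}\theta$, where $\alpha>0$, $U$ is uniform on $(0,1)$, and $\theta$ is an independent uniform unit vector. As in Section 2, this task can be transformed into one with two classes.

Order the training objects so that $U_{(1)}<\dots<U_{(l)}$. Let $T$ be the first index for which the hull of the first $T$ directions contains a ball of some radius $r>0$ about the origin, with $T=\infty$ if there is none. Both $T$ and $r$ depend only on the ordered directions, which are independent of the $U_{(i)}$. By Wendel's theorem, $\mathrm P[T>s]=\omega_s$ for $s\le l$.

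If $T\le l$, the hull of the sample contains the ball of radius $rU_{(T)}^{-1/\alpha}$. A halfspace missing this ball contains at most half of the mass outside it. Therefore

$$e_l\le\tfrac12r^{-\alpha}U_{(T)}\ \longrightarrow\ \tfrac12U_{(T)}\qquad(\alpha\to0).$$

The probability that $T>l$ or $U_{(T)}\ge2\varepsilon$ equals $\psi(\varepsilon)$, as one sees by conditioning on the number of $U_i$ below $2\varepsilon$. Fatou's lemma gives the upper bound in (i). Since $e_l\le1$ and $\mathsf EU_{(s)}=s/(l+1)$, it also gives

$$\inf\mathsf Ee_l\le\omega_l+\frac{2n+1}{2(l+1)}.$$

For $l\ge4n$ the term $\omega_l$ is exponentially small in $l$, uniformly in $n$. This completes (ii) and (iii). ∎

**Remark 4.** For independent objects the linear programming bound is $\sum_{i<n}C_l^i\varepsilon^i(1-\varepsilon)^{l-i}$. Since $2^s\omega_s\sim2C_s^{n-1}$, we have $\psi(\varepsilon)\sim2C_l^{n-1}\varepsilon^{n-1}(1-\varepsilon)^{l-n+1}$ for fixed $n$ and $\varepsilon$ as $l\to\infty$. The ratio of the two bounds therefore tends to two.

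## CONCLUSIONS

For pessimistic ERM on separable samples in general position, and for thresholds of at most $L/(n+1)$ errors, a product of chains bounds the overfitting of linear classifiers from below. No refinement of the splitting and similarity bounds can give a value below $q_n(m)$ on any such sample. The bound is exact for $n\le2$, and it becomes exact in every dimension as the test sample grows.

Three questions remain open. First, we have not proved (8) for $L/(n+1)<m\le(L-n+1)/2$ when there is no $m$-central vector; this assumption is used only for the injectivity in Lemma 3. Second, for $n\ge3$ and a finite test sample, the minimum is only located between the bounds of Section 6. Third, the method needs a correct predictor, so samples with label noise require a further argument.

## REFERENCES

1. K. V. Vorontsov, "Exact Combinatorial Bounds on the Probability of Overfitting for Empirical Risk Minimization," *Pattern Recognit. Image Anal.* **20** (3), 269–285 (2010).
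2. P. V. Botov, "Exact Estimates of the Probability of Overfitting for Multidimensional Modeling Families of Algorithms," *Pattern Recognit. Image Anal.* **21** (1), 52–65 (2011).
3. K. V. Vorontsov and A. A. Ivahnenko, "Tight Combinatorial Generalization Bounds for Threshold Conjunction Rules," in *Proceedings of PReMI* (Springer, 2011).
4. Sh. Kh. Ishkina, "Combinatorial Bounds of Overfitting for Threshold Classifiers," *Ufa Math. J.* **10** (1) (2018).
5. A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant, "A General Lower Bound on the Number of Examples Needed for Learning," *Inf. Comput.* **82**, 247–261 (1989).
6. P. M. Long, "On the Sample Complexity of PAC Learning Half-Spaces against the Uniform Distribution," *IEEE Trans. Neural Networks* **6**, 1556–1559 (1995).
7. A. Kontorovich and K. G. Larsen, "A Fine-Grained Understanding of Uniform Convergence for Halfspaces," arXiv:2605.06004 (2026).
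8. K. L. Clarkson, "A Bound on Local Minima of Arrangements That Implies the Upper Bound Theorem," *Discrete Comput. Geom.* **10**, 427–433 (1993).
9. E. Welzl, "Entering and Leaving $j$-Facets," *Discrete Comput. Geom.* **25**, 351–364 (2001).
10. B. Gärtner and E. Welzl, "A Simple Sampling Lemma: Analysis and Applications in Geometric Optimization," *Discrete Comput. Geom.* **25**, 569–590 (2001).
11. M. C. Campi and S. Garatti, "The Exact Feasibility of Randomized Solutions of Uncertain Convex Programs," *SIAM J. Optim.* **19**, 1211–1230 (2008).
12. L. Lovász, K. Vesztergombi, U. Wagner, and E. Welzl, "Convex Quadrilaterals and $k$-Sets," *Contemp. Math.* **342**, 139–148 (2004).
13. O. Aichholzer, J. García, D. Orden, and P. Ramos, "New Results on Lower Bounds for the Number of $(\le k)$-Facets," arXiv:0801.1036 (2008).
14. J. G. Wendel, "A Problem in Geometric Probability," *Math. Scand.* **11**, 109–111 (1962).
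15. U. Wagner and E. Welzl, "A Continuous Analogue of the Upper Bound Theorem," *Discrete Comput. Geom.* **26**, 205–219 (2001).
16. R. P. Stanley, "The Upper Bound Conjecture and Cohen–Macaulay Rings," *Stud. Appl. Math.* **54**, 135–142 (1975).
17. G. Kalai, "Algebraic Shifting," *Adv. Stud. Pure Math.* **33**, 121–163 (2002).
18. M. Neamtu, "Delaunay Configurations and Multivariate Splines: A Generalization of a Result of B. N. Delaunay," *Trans. Amer. Math. Soc.* **359**, 2993–3004 (2007).
19. H. Barucq, H. Calandra, J. Diaz, and S. Frambati, "Polynomial-Reproducing Spline Spaces from Fine Zonotopal Tilings," arXiv:2006.10307 (2020).
20. F. S. Macaulay, "Some Properties of Enumeration in the Theory of Modular Systems," *Proc. London Math. Soc.* **26**, 531–555 (1927).
21. D. Gale, "Neighboring Vertices on a Convex Polyhedron," in *Linear Inequalities and Related Systems* (Princeton Univ. Press, 1956), pp. 255–263.
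22. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis Dimension," *J. ACM* **36**, 929–965 (1989).
23. V. Vapnik and A. Chervonenkis, "On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities," *Theory Probab. Appl.* **16** (2), 264–280 (1971).
24. D. J. Aldous, B. Fristedt, P. S. Griffin, and W. E. Pruitt, "The Number of Extreme Points in the Convex Hull of a Random Sample," *J. Appl. Probab.* **28**, 287–304 (1991).
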